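\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\left\|#1\right\|}
\newcommand{\us}{u^\star}
\newcommand{\un}{u^\star_n}
\newcommand{\Fh}{\widehat F}
\newcommand{\dhat}{\widehat d}

\title{A Short Proof and a Correction of the Statistical Morozov Principle for Randomized Misfits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary analysis is given of the statistical Morozov discrepancy principle of Le, Myers, Bui-Thanh and Nguyen. That theorem asserts that, at the minimizer of a randomly projected cost, the true discrepancy $\tau$ and the projected discrepancy $\tau'$ satisfy $\tau'/(1+\eps)\le\tau\le\tau'/(1-\eps)$ with high probability. The lower bound is proved here by a single comparison, with the original hypotheses, constants and probability, for nonlinear forward maps. The upper bound is shown to be false under those hypotheses, even for linear problems, so the theorem cannot be proved as printed. Both bounds do hold at points independent of the projection. They also hold at the minimizer once the reduced misfit dimension includes a term of order $k/\eps$, where $k$ is an effective dimension. For linear problems this needs no structural assumption, and the order $k/\eps$ is optimal. All probabilistic estimates are proved from first principles.
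\end{abstract}

\noindent{\it Keywords\/} Randomized misfit, discrepancy principle, subgaussian projections, effective dimension, inverse problems.

\smallskip
\noindent AMS classification: 65J20, 35R30, 60E15, 68W20.

\section{Introduction}

Inverse problems governed by PDEs become expensive as the number of observations grows, since each direction informed by the data costs further forward and adjoint solves. The randomized misfit approach (RMA) of Le, Myers, Bui-Thanh and Nguyen \cite{LMBN} limits this cost by multiplying the $N$-dimensional misfit vector by a random matrix with $n\ll N$ rows. One then needs to know whether a solution of the reduced problem is acceptable for the full one.

Morozov's discrepancy principle gives a criterion: the residual should be about as large as the noise. A much smaller residual indicates overfitting, and a much larger one indicates underfitting. The main result of \cite{LMBN}, Theorem 2 there, states that an RMA solution which passes the projected version of this test also passes the full version with high probability. The required $n$ depends only on the tolerance, the confidence level and the distribution of the projection.

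The proof in \cite{LMBN} establishes concentration for a fixed misfit vector and then applies it to the misfit of the RMA solution. That vector depends on the projection, so the step is not valid. We show that the guarantee against overfitting is nevertheless true exactly as stated, and has a very short proof. The guarantee against underfitting is false as stated, and we determine what must be added to restore it.

\subsection{Existing work and contributions of this paper}

Concentration of a subgaussian projection at a fixed vector goes back to Indyk and Naor \cite{IN} and Matou\v{s}ek \cite{Mat}. The derivation in \cite{LMBN} imports three estimates and expands a moment generating function to third order. It treats the upper tail, for small tolerances. Li \cite{Li} gives a unified treatment through the Hanson--Wright inequality. The simplest account we know is that of Garivier and Pilliat \cite{GP}, who obtain Gaussian constants for $1$-subgaussian entries, with a separate argument for each tail.

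Later analyses of the RMA concern convergence of the posterior \cite{LST} and of the minimizer \cite{WKNB}. We know of no earlier correction of the discrepancy theorem, nor of a valid proof of either half at the minimizer under its stated hypotheses. The closest results are for sketched least squares \cite{Sar,PW,CNW}. In particular, Avron, Clarkson and Woodruff \cite{ACW} show that the effective dimension governs the sketch size needed to approximate the optimal ridge regression cost.

This paper contributes the following.
\begin{itemize}
\item The valid part of the theorem is proved in Section \ref{sec:valid}, starting from the definition of a subgaussian variable. One scalar inequality handles both tails and every subgaussian constant. The dependence of the minimizer on the projection is handled by comparison with one deterministic point. No net, union bound over parameters, or convexity is used.
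\item The remaining half is repaired in Section \ref{sec:upper}. The uniform estimate needed there follows from the fixed-vector estimate and the parallelogram law.
\item Two model problems in Section \ref{sec:model} disprove the printed statement. The first also shows that the repair has the right order.
\end{itemize}
Borrowed ideas are credited where they are used. Section \ref{sec:setup} fixes notation, and Section \ref{sec:scale} discusses scalability.

\section{The randomized misfit approach and the discrepancy principle}
\label{sec:setup}

Let $\dhat\in\R^N$ be the data and $\Fh:\R^m\to\R^N$ the parameter-to-observable map, both divided by the noise level. The data are fixed throughout. We take $\Fh$ continuous, so that the minimizers below exist (see Remark \ref{rem:cont}). Write
\[
v(u):=\dhat-\Fh(u),\qquad R(u):=(u-u_0)^\top C^{-1}(u-u_0)
\]
for the misfit vector and the prior term, with $C$ positive definite. Let $r_1,\dots,r_n\in\R^N$ be i.i.d.\ with mean zero and identity covariance, and set
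\[
S:=\frac1{\sqrt n}[r_1,\dots,r_n]^\top,\qquad Q(x):=\nor{Sx}^2-\nor{x}^2 .
\]
The full cost $J$ and the RMA cost $J_n$ are given by
\begin{equation}\label{eq:costs}
2J(u)=\nor{v(u)}^2+R(u),\qquad
2J_n(u)=\nor{Sv(u)}^2+R(u)=2J(u)+Q(v(u)).
\end{equation}
As in \cite{LMBN}, $\us$ and $\un$ denote global minimizers of $J$ and $J_n$. The true and projected discrepancies are
\[
\tau(u):=\nor{v(u)}^2/N,\qquad \tau'(u):=\nor{Sv(u)}^2/N,
\]
and Morozov's principle asks that the discrepancy be close to $1$.

Fix $0<\eps<1$ and $\beta>0$. The theorem in \cite{LMBN} assumes that deviations of $Q(v)$ of size $\delta$ have large deviation rate at least $c\delta^2/\nor{v}^4$. It uses this at $\delta=\eps\nor{v}^2$, where the hypothesis reads
\begin{equation}\label{eq:H}
\Prob\left[\,|Q(v(u))|>\eps\nor{v(u)}^2\right]\le e^{-cn\eps^2}
\ \text{ for each fixed } u,
\qquad n\ge\frac{\beta}{c\eps^2}.
\end{equation}
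Its claim is that, with probability at least $1-e^{-\beta}$, the point $u=\un$ satisfies
\begin{equation}\label{eq:M}
\frac{\tau'(u)}{1+\eps}\ \le\ \tau(u)\ \le\ \frac{\tau'(u)}{1-\eps},
\end{equation}
so that $\tau'\approx1$ implies $\tau\approx1$. Note that \eqref{eq:M} is equivalent to $|Q(v(u))|\le\eps\nor{v(u)}^2$.

\section{An analysis of the statistical discrepancy principle}

\subsection{Validity under the original hypotheses}
\label{sec:valid}

Although concentration is a hypothesis of the theorem, we prove it first so that no work is hidden in it. A random variable $\zeta$ is \emph{$b$-subgaussian} if $\E e^{s\zeta}\le e^{b^2s^2/2}$ for all real $s$. If $\zeta$ has variance one, expansion at $s=0$ shows that $b\ge1$.

\begin{proposition}\label{prop:conc}
Suppose the entries of $r_1$ are independent and $b$-subgaussian. For every $x\in\R^N$, every $0<t\le1$ and either sign,
\[
\Prob\left[\pm Q(x)>t\nor{x}^2\right]\le e^{-nt^2/(32b^4)}.
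\]
\end{proposition}

\begin{proof}
Take $\nor{x}=1$. By independence, $X=r_1^\top x$ is $b$-subgaussian with variance one. Put $Y=X^2/(4b^2)$, and let $g$ be an independent standard Gaussian variable. Averaging over $g$ and $X$ in either order gives
\[
\E e^{Y}=\E e^{gX/(\sqrt2\,b)}\le\E e^{g^2/4}=\sqrt2<\tfrac32 .
\]
For $|\lambda|\le1$, comparison of power series gives $e^{\lambda Y}\le1+\lambda Y+\lambda^2(e^Y-1)$. Hence
\[
\E e^{\lambda Y}\le1+\lambda\E Y+\lambda^2/2\le e^{\lambda\E Y+\lambda^2/2}.
\]
Now let $\lambda=t/(4b^2)$. The event $\pm Q(x)>t$ is the event $\pm\sum_{j=1}^n(Y_j-\E Y)>n\lambda$, where the $Y_j$ are independent copies of $Y$. By the exponential Markov inequality, its probability is at most $e^{-n\lambda^2}e^{n\lambda^2/2}=e^{-nt^2/(32b^4)}$.
\end{proof}

Both ingredients are standard. The auxiliary Gaussian is used in \cite{IN,LMBN,GP}, and the series comparison comes from proofs of the Bennett and Bernstein inequalities \cite{BLM}. Nothing is lost against the general estimate in \cite[Theorem 1]{LMBN}, whose proof has leading coefficient $(1-1/q)/(8b^4q)\le1/(32b^4)$ for a free parameter $q>1$.

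We now come to the main result.

\begin{theorem}[Statistical discrepancy principle]\label{thm:main}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(i)] If $u$ is deterministic or independent of $S$, then both bounds in \eqref{eq:M} hold with probability at least $1-e^{-\beta}$.
\item[(ii)] With probability at least $1-e^{-\beta}$, every minimizer $\un$ of $J_n$ satisfies
\[
\tau(\un)\ge\frac{\tau'(\un)}{1+\eps}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is \eqref{eq:H}, after conditioning on $u$.

For (ii), let $u_+$ minimize the deterministic function $(1+\eps)\nor{v(u)}^2+R(u)$. By \eqref{eq:H}, $\nor{Sv(u_+)}^2\le(1+\eps)\nor{v(u_+)}^2$ with probability at least $1-e^{-\beta}$. On that event, the optimality of $\un$ and of $u_+$ gives
\begin{align*}
\nor{Sv(\un)}^2+R(\un)
&\le\nor{Sv(u_+)}^2+R(u_+)\\
&\le(1+\eps)\nor{v(u_+)}^2+R(u_+)
\le(1+\eps)\nor{v(\un)}^2+R(\un).
\end{align*}
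Cancel $R(\un)$ and divide by $N$.
\end{proof}

Testing a random cost at a deterministic minimizer is the usual way to show that sample average optimal values are biased downward \cite[Chapter 5]{SDR}. It is done with $\us$ in \cite[Theorem 4]{LMBN}. The change here is to use $u_+$, which makes the prior term cancel and yields the exact factor $1+\eps$.

\begin{remark}
The proof uses only that the failure probability in \eqref{eq:H} is at most $e^{-\beta}$, and part (ii) uses only the upper tail. By Proposition \ref{prop:conc}, for independent $b$-subgaussian entries, (ii) holds when $n\ge32b^4\beta/\eps^2$, and (i) holds when $n\ge32b^4(\beta+\ln2)/\eps^2$. The sharper constants known for $b=1$ \cite{LMBN,GP} can be inserted in the same way. Some allowance for the second tail is needed: for $n=1$, Rademacher entries and $x=(1,1)$, one always has $|Q(x)|=\nor{x}^2$.
\end{remark}

\begin{remark}\label{rem:cont}
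Continuity of $\Fh$ served only to produce $u_+$. Without it, take a deterministic minimizing sequence. By Fatou's lemma, with probability at least $1-e^{-\beta}$ infinitely many of its terms satisfy $\nor{Sv}^2\le(1+\eps)\nor{v}^2$, and one passes to the limit along those terms. Thus (ii) holds for any forward map and any finite regularizer that is bounded below.
\end{remark}

\subsection{The upper bound at the RMA solution}
\label{sec:upper}

Section \ref{sec:model} shows that the upper bound in \eqref{eq:M} needs a further hypothesis at $\un$. The one we use measures how freely the misfit can move at a given cost. Suppose that there is a deterministic matrix $B$ such that every $u$ admits a vector $z$ with
\begin{equation}\label{eq:G}
v(u)=v(\us)+Bz,\qquad \nor{z}^2\le2\big(J(u)-J(\us)\big).
\end{equation}
Call $k:=\nor{B}_F^2$ the \emph{effective dimension}, and put $L:=\max\{1,\nor{B}\}$. Here $\nor{B}_F$ and $\nor{B}$ are the Frobenius and spectral norms. Every linear problem satisfies \eqref{eq:G} with $L=1$, as shown in Section \ref{sec:scale}.

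We need one lemma. Up to constants, it is the stable rank estimate of Cohen, Nelson and Woodruff \cite{CNW}, who derive it from subspace embeddings by a block decomposition. The direct proof below uses Gaussian shifts in place of nets, an idea from PAC-Bayesian covariance estimates \cite{Oli,Zhi}.

\begin{lemma}\label{lem:shift}
Let $M\in\R^{N\times p}$ be fixed, with $\kappa:=\nor{M}_F^2>0$. Let $t>0$, and suppose that $\Prob[\,|Q(x)|>t\nor{x}^2]\le e^{-\beta-4\kappa-4}$ for each $x\in\R^N$. Then, with probability at least $1-e^{-\beta}$,
\[
|Q(Mz)|\le t\left(\nor{Mz}^2+\nor{z}^2\right)\qquad\text{for all } z\in\R^p .
\]
\end{lemma}

\begin{proof}
Call $y\in\R^p$ \emph{bad} if $|Q(My)|>t\nor{My}^2$. Let $g$ be a standard Gaussian vector in $\R^p$, independent of $S$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\beta}$ the matrix $S$ satisfies $\Prob_g[g\text{ is bad}]\le e^{-4\kappa-4}$. Fix such an $S$.

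By homogeneity we may take $\nor{z}^2=4\kappa$. The law of $g\pm z$ has density $y\mapsto e^{\pm z^\top y-\nor{z}^2/2}$ with respect to that of $g$, and this density has second moment $e^{4\kappa}$. By Cauchy--Schwarz, each of $g$, $g+z$ and $g-z$ is therefore bad with probability at most $e^{-2}$. Also $\Prob_g[\nor{Mg}^2>2\kappa]\le\frac12$, because $\E\nor{Mg}^2=\kappa$.

Since $3e^{-2}+\frac12<1$, there is a $y$ with $\nor{My}^2\le2\kappa$ such that none of $y$, $y+z$, $y-z$ is bad. The parallelogram law, for $Q$ and then for the norm, gives
\begin{align*}
2|Q(Mz)|&=\big|Q(M(y+z))+Q(M(y-z))-2Q(My)\big|\\
&\le t\left(2\nor{Mz}^2+4\nor{My}^2\right)\le2t\left(\nor{Mz}^2+\nor{z}^2\right).\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Two-sided principle at the RMA solution]\label{thm:two}
Suppose that $\Prob[\,|Q(x)|>t\nor{x}^2]\le2e^{-cnt^2}$ for all $x\in\R^N$ and $0<t\le1$, as Proposition \ref{prop:conc} gives with $c=1/(32b^4)$. Assume \eqref{eq:G}, and let
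\begin{equation}\label{eq:n}
n\ge\frac1c\,\max\left\{\frac{4(\beta+2)}{\eps^2},\ \frac{36^2L^6(4k+\beta+10)}{\eps}\right\}.
\end{equation}
Then, with probability at least $1-e^{-\beta}$, every minimizer $\un$ of $J_n$ satisfies both bounds in \eqref{eq:M}.
\end{theorem}

\begin{proof}
Write $v(\us)=aw$ with $a\ge0$ and $\nor{w}=1$, and let $M=[\,w\ \ B\,]$. Then $\nor{M}_F^2=k+1$ and $\nor{M}^2+1\le3L^2$. Apply Lemma \ref{lem:shift} with $t=\sqrt\eps/(36L^3)$ and with $\beta+1$ in place of $\beta$. Apply also the assumed tail bound to $v(\us)$, with $t=\eps/2$. By \eqref{eq:n}, each of the two bounds
\[
\nor{M^\top(S^\top S-I)M}\le\alpha:=\frac{\sqrt\eps}{12L},
\qquad |Q(v(\us))|\le\frac{\eps a^2}{2}
\]
fails with probability at most $e^{-\beta-1}$. Both therefore hold with probability at least $1-e^{-\beta}$, and we work on that event.

Take $z$ as in \eqref{eq:G} for $u=\un$, so that $v(\un)=M\binom az$ and $v(\us)=M\binom a0$. Put $\Delta:=Q(v(\us))-Q(v(\un))$. By \eqref{eq:costs} and \eqref{eq:G}, the inequality $J_n(\un)\le J_n(\us)$ gives $\nor{z}^2\le\Delta$. Expanding the quadratic form,
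\[
\Delta\le2\alpha a\nor{z}+\alpha\nor{z}^2\le2\alpha a\sqrt\Delta+\alpha\Delta .
\]
Since $\alpha\le\frac13$, it follows that $\sqrt\Delta\le3\alpha a=a\sqrt\eps/(4L)$. Hence $\nor{v(\un)}\ge a-L\nor{z}\ge\frac34a$, and
\[
|Q(v(\un))|\le\frac{\eps a^2}{2}+\Delta\le\frac9{16}\,\eps a^2\le\eps\nor{v(\un)}^2.\qedhere
\]
\end{proof}

The use of the optimality inequality, and of a tolerance of order $\sqrt\eps$ for the cross term, follows the analysis of sketched least squares \cite{Sar,PW,ACW}. The constants in \eqref{eq:n} have not been optimized.

\subsection{Data-scalability}
\label{sec:scale}

Let $\Fh(u)=Au$ and $H=A^\top A+C^{-1}$. Then $2(J(u)-J(\us))=\|H^{1/2}(u-\us)\|^2$, so \eqref{eq:G} holds with $z=H^{1/2}(u-\us)$ and $B=-AH^{-1/2}$. Let $\lambda_i$ be the eigenvalues of the prior-preconditioned misfit Hessian $C^{1/2}A^\top AC^{1/2}$. The eigenvalues of $B^\top B$ are $\lambda_i/(1+\lambda_i)$, and thus
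\[
L=1,\qquad k=\sum_i\frac{\lambda_i}{1+\lambda_i}.
\]
For a linear problem and a fixed subgaussian distribution, both bounds therefore hold at $\un$ with
\[
n=\mathcal O\left(\frac{\beta+1}{\eps^2}+\frac k\eps\right).
\]
The dimensions $N$ and $m$ enter only through $k$.

The savings sought in \cite{LMBN} come from taking $n$ well below the number of large $\lambda_i$. Theorem \ref{thm:two} does not cover that regime, but Theorem \ref{thm:main} does. Part (ii) controls overfitting. Part (i) certifies any computed point in both directions if a fresh projection is used for the test, as in the stopping criteria of \cite{RSA}.

\section{Two model problems}
\label{sec:model}

Both problems use independent Rademacher entries, so every column of $S$ is a unit vector. Fix any $n\ge64\max\{\beta,\ln2\}/\eps^2$. By Proposition \ref{prop:conc}, hypothesis \eqref{eq:H} holds for every $N$ with $c=1/64$, since $2e^{-n\eps^2/32}\le e^{-n\eps^2/64}$. Fix $\mu>1$, and take $\dhat=\mu\sqrt N\,e_1$ and $u_0=0$, where $e_j$ denotes the $j$th coordinate vector.

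\subsection{A linear counterexample}

\begin{proposition}\label{prop:linear}
Let $m=N$, $\Fh(u)=u$, and $C=\gamma I$ with $\gamma=(\mu-1)n/N$. As $N\to\infty$,
\[
\tau'(\un)\to1\quad\text{and}\quad\tau(\un)\to\mu^2\qquad\text{in probability.}
\]
If $\mu^2>1/(1-\eps)$, the upper bound in \eqref{eq:M} thus fails at $\un$ with probability tending to one.
\end{proposition}

\begin{proof}
Write $v=v(\un)$. The optimality condition is $\un=\gamma S^\top Sv$, so
\[
(I+\gamma SS^\top)\,Sv=S\dhat,\qquad \|S\dhat\|^2=\mu^2N.
\]
The $n\times n$ matrix $\gamma SS^\top$ has entries $(\mu-1)r_i^\top r_j/N$. It tends to $(\mu-1)I$ by the law of large numbers, and hence $\nor{Sv}^2/N\to1$. Next, $J_n(\un)\le J_n(0)$ gives $\nor{\un}^2\le\gamma\mu^2N=(\mu-1)\mu^2n$. This bound does not depend on $N$, so $\|\dhat-\un\|^2/N\to\mu^2$.
\end{proof}

Here the RMA solution passes the projected test, while its true discrepancy is as large as we please. This disproves Theorem 2 of \cite{LMBN} as printed. The mechanism is the familiar optimism of a fitted residual, which generalized cross-validation is designed to correct \cite{GHW}.

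The same problem shows that the term $k/\eps$ in \eqref{eq:n} is necessary, up to a constant. Take $\eps\le\frac12$ and $\mu=1+\eps$, so that $\mu^2(1-\eps)=1+\eps(1-\eps-\eps^2)>1$. Then $k=N\gamma/(1+\gamma)<\eps n$. Thus \eqref{eq:M} fails with probability tending to one even though $n>k/\eps$, and $n$ may be arbitrarily large compared with $(\beta+1)/\eps^2$.

\subsection{A counterexample with the rate bound at every scale}

The rate hypothesis of \cite{LMBN} could be read as a requirement for all $\delta>0$, although that would exclude Gaussian projections. The upper bound fails under this reading too, even with a scalar parameter.

Let $m=1$ and $R(u)=u^2$. Choose smooth functions $\phi_2,\dots,\phi_N:\R\to[0,1]$ with disjoint supports in $[0,1]$, each attaining the value $1$. Set
\[
\Fh(u)=(\mu-1)\sqrt N\,\sum_{j=2}^N\phi_j(u)\,e_j .
\]
Every misfit vector $v$ has at most two nonzero entries. So $T=(r_1^\top v)^2-\nor{v}^2$ is a uniform random sign times a number in $[0,\nor{v}^2]$, and $\E e^{sT}\le e^{s^2\nor{v}^4/2}$ for all real $s$. Both tails therefore have rate at least $\delta^2/(2\nor{v}^4)$ for every $\delta>0$.

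For all $u$ we have $\tau(u)\ge\mu^2$, and the triangle inequality gives $\tau'(u)\ge1$. With probability $1-(1-2^{-n})^{N-1}$, which tends to one, some column $j\ge2$ of $S$ equals the first. At a point where $\phi_j=1$ we then have $2J_n\le N+1$. Consequently
\[
1\le\tau'(\un)\le1+\frac1N,\qquad \tau(\un)\ge\mu^2 .
\]

\section{Conclusions and future work}

The two halves of the statistical discrepancy principle behave differently. The lower bound on the true discrepancy needs concentration at only one deterministic point, and holds with the reduced dimension and probability claimed in \cite{LMBN}. The upper bound holds on those terms at points independent of the projection, but can fail at the RMA solution. For linear problems, an additional $\mathcal O((k+1)/\eps)$ rows, together with a change of constants, restore it, and the order $k/\eps$ cannot be improved.

Two questions remain. Our results at $\un$ concern global minimizers, whereas Newton-type solvers may return local ones. Also, we have not estimated $k$ and $L$ for nonlinear PDE models such as the heat conduction problem of \cite{LMBN}. Such estimates would make Theorem \ref{thm:two} an a priori guarantee for those models.

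\end{document}
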